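# One More than the Dimension: The Width of Sequential Group Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

How many neurons does a two-layer network need to compose $k$ elements of a finite group? Marchetti et al. (2026) implement an irreducible representation of dimension $n$ with about $(2n)^k$ neurons aligned to it. We show that the optimal base is $n+1$. For every group and every irreducible representation, $O(k^2n(n+1)^k)$ aligned neurons suffice. In every prime-power dimension there is a representation that requires $(n+1)^k/(k+1)$. The construction rests on a new decomposition of a matrix product into powers of linear forms, which also determines the Waring rank of iterated matrix multiplication up to a factor $O(k^2)$. We then classify the tasks that require exponential width when the neurons are unconstrained. Polynomial width suffices exactly when the Fourier support of the encoding consists of one-dimensional representations and, together with the trivial one, is closed under powers. For modular addition, deleting a single frequency from the encoding can raise the width from polynomial to about $2^k$.

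## 1. Introduction

A two-layer network has one nonlinear step in which to combine all of its inputs. Each neuron produces the desired interaction together with many unwanted terms, and other neurons must be spent on cancelling them.

The *sequential group composition* task of Marchetti et al. (2026) makes this cost precise. A network with an activation of degree $k$ receives encoded elements of a finite group $G$ and must output the encoding of their product:
$$(g_1,\dots,g_k)\mapsto g_1\cdots g_k .$$
In their analysis of training, a group of neurons aligns to one irreducible representation (irrep) and then fits the corresponding component of the target. Their Theorem 4.3 shows that $(k+1)2^kn^{k+1}$ neurons can fit an irrep of dimension $n$. The proof expands a matrix product into $n^{k+1}$ scalar products and spends $2^k$ neurons on each.

Both exponential factors are necessary in isolation. We show that they need not be multiplied, because the scalar products can share their cancellations.

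**Our contributions.**

1. **A smaller construction (Section 4.1).** The base $2n$ can be replaced by $n+1$ for every irrep, with all neurons aligned. It falls from $4$ to $3$ for dihedral groups and from $12$ to $7$ for $S_5$.
2. **A matching lower bound (Section 4.2).** The base $n+1$ is optimal. It is attained by Clifford groups, and already by a group of order $120$ when $n=2$.
3. **A classification of polynomial width (Section 5).** We determine which groups and encodings require exponential width. Between the polynomial case and $2^k$ there are infinitely many non-integer bases.

## 2. Related Work

The problem connects group composition in neural networks with sums of powers and with rank methods in algebraic complexity.

**Width of group composition.** Li et al. (2024) solve $k$-term modular addition with $O(4^k)$ neurons per frequency. Marchetti et al. (2026) improve this to $O(k2^k)$ and treat all finite groups. To our knowledge, theirs is the best published bound in this model as $k$ grows. For $k=2$, Shutman et al. (2025) relate width to the tensor rank of matrix multiplication, and Kunin et al. (2026) bound it below by the dimension of the output. Huang and Li (2025) study the width of sine and ReLU networks for modular addition.

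**Sums of powers.** The *Waring rank* of a form of degree $k$ is the least number of $k$-th powers of linear forms whose span contains it. The monomial $z_1\cdots z_k$ has rank $2^{k-1}$ (Carlini et al., 2012), which is the evidence Marchetti et al. give for their factor $2^k$. A network, however, need only be correct on the finite set $G^k$. This calls for *functional* lower bounds in the sense of Forbes et al. (2016).

Our main identity reduces to inclusion–exclusion when $n=1$. Its extra index is inspired by the identities of Coppersmith and Winograd (1990), and its last step is the interpolation argument of Bini (1980). The construction in Section 5 uses power sums as in Shpilka and Wigderson (2001), and coefficients of exponentials as in Saxena (2008).

**Rank methods.** Our lower bounds adapt the partial derivative method (Nisan, 1991; Nisan and Wigderson, 1996). Section 5 uses tensor powers of generalized flattenings (Landsberg and Ottaviani, 2013; Christandl et al., 2018). We build these from the classical linearization of forms by generalized Clifford algebras (Backelin and Herzog, 1989).

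## 3. A Width Problem with Structure & Spectrum

We first recall the model and then translate it into a question about powers of linear forms.

### 3.1 Brief Primer on the Task

**Encoding.** Fix a nonzero vector $x\in\mathbb R^G$ and encode $g$ by $x_g[h]=x[gh]$. For a unitary irrep $\rho$ of dimension $n_\rho$, put
$$\widehat x[\rho]=\sum_{g\in G}\rho(g)^\dagger x[g].$$
Following Marchetti et al., we assume that $x$ has mean zero and that each $\widehat x[\rho]$ is invertible or zero. The *spectrum* $\Lambda=\{\rho:\widehat x[\rho]\neq0\}$ is closed under conjugation. Fourier inversion writes $x$ as a sum, over $\Lambda$ modulo conjugation, of the components
$$x^\rho[h]=\frac{C_\rho n_\rho}{|G|}\operatorname{Re}\operatorname{Tr}\big(\rho(h)\widehat x[\rho]\big),$$
where $C_\rho=1$ if $\rho\cong\bar\rho$ and $C_\rho=2$ otherwise.

**Network.** Let $k\ge2$, and let $\sigma$ be any real monic polynomial of degree $k$ with $\sigma(0)=0$. A network of width $H$ computes
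$$f(g_1,\dots,g_k)=\sum_{i=1}^H w^i\,\sigma\Big(\sum_{j=1}^k\langle u^i_j,x_{g_j}\rangle\Big),\qquad u^i_j,w^i\in\mathbb R^G .$$
A neuron is *aligned* to $\rho$ if its $k+1$ weight vectors lie in
$$\mathcal R_\rho=\{g\mapsto\operatorname{Re}\operatorname{Tr}(\rho(g)s):s\in\mathbb C^{n_\rho\times n_\rho}\}.$$

**Definition 3.1.** The *width* $H_k$ is the least number of neurons that output $x_{g_1\cdots g_k}$ on all of $G^k$. For $\rho\in\Lambda$, the *aligned width* $N_k(\rho)$ is the least number of $\rho$-aligned neurons that output $x^\rho_{g_1\cdots g_k}$. The *growth rate* of either sequence is the limit superior of its $k$-th root.

Thus $N_k(\rho)$ is the number of neurons needed to complete one cost-minimization phase in the analysis of Marchetti et al. Adding the components gives $H_k\le\sum_\rho N_k(\rho)$. All our bounds hold for every choice of $\sigma$.

### 3.2 From Neurons to Powers

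For a set $\Lambda'$ of irreps, let $V_{\Lambda'}\subseteq\mathbb C^G$ be the span of their matrix entries. A *linear form over $\Lambda'$* is a function $L=\sum_{j=1}^k v_j(g_j)$ with all $v_j\in V_{\Lambda'}$.

**Lemma 3.2.** *Let $\rho\in\Lambda$. Below, the $A_i$ are constant complex matrices.*

1. *If $\rho(g_1\cdots g_k)=\sum_{i=1}^R A_iL_i^k$ with linear forms over $\Lambda$, then $(2k+1)R$ neurons can output $x^\rho_{g_1\cdots g_k}$. If the forms are over $\{\rho,\bar\rho\}$, these neurons can be taken aligned.*
2. *There is an expression $\rho(g_1\cdots g_k)=\sum_iA_i\sigma(L_i)$ with $H_k$ terms and forms over $\Lambda$. There is also one with $N_k(\rho)$ terms and forms over $\{\rho,\bar\rho\}$.*

The proof is in Appendix A. The spectrum therefore has two roles: it determines which products must be computed, and which linear forms are available for computing them.

## 4. Optimal Width per Irrep

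Fix $\rho\in\Lambda$ and write $n=n_\rho$. The proofs for this section are in Appendix B.

### 4.1 Sharing Cancellations: One Extra Index

A matrix product is a sum over paths of indices in $\{1,\dots,n\}$. We add one further index, $0$. With $e_a$ the standard basis of $\mathbb R^n$, define
$$(c_a,y_a,z_a)=(1,e_a,e_a)\quad(1\le a\le n),\qquad (c_0,y_0,z_0)=\Big(-n,\;0,\;\frac1n\sum_{a=1}^ne_a\Big).$$
These satisfy
$$\sum_{a=0}^n c_a=0,\qquad\sum_{a=0}^n c_az_a=0,\qquad\sum_{a=0}^n c_ay_az_a^\top=I.\tag{1}$$

**Theorem 4.1.** *Let $X_1,\dots,X_k$ be $n\times n$ matrices, let $R=\lfloor k/2\rfloor+1$, and put $\beta_t=(-1)^{t-1}\binom Rt\,t^{-k(k+1)/2}/k!$. Then*
$$X_1\cdots X_k=\sum_{t=1}^R\beta_t\sum_{\mathbf a}c_{a_1}\cdots c_{a_k}\;e_{a_0}z_{a_k}^\top\Big(\sum_{j=1}^kt^j\,z_{a_{j-1}}^\top X_j\,y_{a_j}\Big)^k,\tag{2}$$
*where $a_0\in\{1,\dots,n\}$ and $a_1,\dots,a_k\in\{0,\dots,n\}$. Consequently,*
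$$N_k(\rho)\le(2k+1)\big(\lfloor k/2\rfloor+1\big)\,n\,(n+1)^k .$$

The extra index cancels only some of the unwanted terms. It guarantees that a term which omits one input has degree at least two in the *next* input. In every unwanted term that survives, degree has therefore moved to the right. The scaling $t^j$ detects this movement, and a single interpolation removes all such terms at once.

### 4.2 Limits of Sharing: A Matching Lower Bound

A standard rank argument gives a bound for every irrep.

**Lemma 4.2.** *Both $H_k$ and $N_k(\rho)$ are at least $n^{k-1}/(k+1)$.*

To reach $n+1$, we must rule out savings that come from quadratic relations among the entries of $\rho$.

**Definition 4.3.** An irrep $\rho$ is *rich* if no nonzero quadratic form on $\mathbb C^{n\times n}$ vanishes on $\rho(G)$, and $\rho(G)$ contains a scalar matrix of order at least $5$.

**Theorem 4.4.** *If $\rho$ is rich, then*
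$$N_k(\rho)\ \ge\ \frac{(1+n)^{k+1}+(1-n)^{k+1}}{2(k+1)}\ \ge\ \frac{(n+1)^k}{k+1}.$$
*The same bound holds for $H_k$ when $\Lambda=\{\rho,\bar\rho\}$, for instance when $x=\operatorname{Re}\operatorname{Tr}\rho$. Rich irreps of finite groups exist in dimension $1$ and in every prime-power dimension.*

For odd $k$, Theorems 4.1 and 4.4 differ by a factor $O(k^3)$, uniformly in $n$ and $G$.

**Corollary 4.5.** *The growth rate of $N_k(\rho)$ always lies in $[n,n+1]$, and it equals $n+1$ when $\rho$ is rich. The growth rate of $H_k$ always lies in $[d,d+1]$, where $d=\max_{\rho\in\Lambda}n_\rho$.*

Some hypothesis is needed in Theorem 4.4. The two-dimensional irrep of the symmetry group of the square has aligned growth rate $2$ (Appendix C.1).

**Remark 4.6.** The same proofs show that the Waring rank of the iterated matrix multiplication polynomial $(X_1\cdots X_k)_{11}$ lies between
$$\frac{2}{k+1}(n+1)^{k-1}\quad\text{and}\quad(k+2)(n+1)^{k-1}.$$
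The lower bound is the usual count of partial derivatives. Decomposing each monomial separately gives only the upper bound $(2n)^{k-1}$.

## 5. Benefits of Harmonics: When Polynomial Width Suffices

By Lemma 4.2, any irrep of dimension at least two in the spectrum forces exponential width. Suppose now that $\Lambda$ consists of *characters*, meaning one-dimensional irreps. This is always the case for Abelian groups. An unconstrained neuron can use the harmonics $\chi^2,\chi^3,\dots$ to help compute the component at $\chi$, provided the encoding contains them.

**Definition 5.1.** The *first gap* of $\Lambda$ is the least $m\ge2$ such that $\chi^m\notin\Lambda\cup\{1\}$ for some $\chi\in\Lambda$. If there is none, put $m=\infty$.

A finite first gap is prime, since closure under $a$-th and $b$-th powers implies closure under $ab$-th powers.

**Theorem 5.2.** *Suppose that $\Lambda$ consists of characters and has first gap $m$.*

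1. *If $m=\infty$, then $H_k=O(|\Lambda|k^7)$.*
2. *If $m=2$, then $\binom{k}{\lfloor k/2\rfloor}\le H_k\le O(|\Lambda|k^2)\,2^k$.*
3. *If $2<m<\infty$, then*
$$\frac1{k+1}\exp\Big(\frac{k}{2m(m+1)^2}\Big)\le H_k\le O(|\Lambda|k^7)\,m^{k/(m-1)}.$$

*Moreover, for each prime $m$, the characters of order $m^2$ of $C_{m^2}$ form a spectrum with first gap $m$ for which $H_k\ge\big(\frac m{m-1}\big)^k/(k+1)$.*

The proof is in Appendix C. The upper bounds write a product as the exponential of a sum of logarithms, whose Taylor coefficients are the harmonics. The lower bounds turn the first missing coefficient into a loss of rank at every position of the sequence.

**Corollary 5.3.** *For every finite group and every encoding as in Section 3.1, $H_k$ is either polynomially bounded or exponential in $k$. It is polynomially bounded if and only if $\Lambda$ consists of characters and $\Lambda\cup\{1\}$ is closed under powers.*

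This gives the exact scope of the statement by Marchetti et al. that two-layer networks require exponential width.

**Fewer frequencies can cost more neurons.** Let $G=C_p$ with $p\ge5$ prime. The centered one-hot encoding contains every nontrivial character, so width $O(pk^7)$ suffices. Now delete one conjugate pair $\psi,\bar\psi$. The square root of $\psi$ remains in the spectrum, so the growth rate jumps to exactly $2$.

**Alignment has an exponential price.** Keep the one-hot encoding of $C_p$, but require each neuron to be aligned to some irrep. Different frequencies have orthogonal outputs, so Theorem 4.4 applies to each separately. It gives width at least $\frac{p-1}{2}\cdot\frac{2^k}{k+1}$. The threshold $(k+1)2^{k-1}\lfloor p/2\rfloor$ in Figure 4 of Marchetti et al. is thus within a factor $O(k^2)$ of necessary for aligned networks, although unaligned solutions of polynomial width exist.

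**Growth rates need not be integers.** In case 3 the rate lies strictly between $1$ and $2$, and it tends to $1$ as $m$ grows. For the example on $C_9$, it lies in $[3/2,\sqrt3]$.

## 6. Discussion

The worst-case growth rate for an $n$-dimensional irrep is at most $n+1$, and it is exactly $n+1$ when $n$ is $1$ or a prime power. Whether the width is exponential at all is decided by the support of the encoding's Fourier transform.

**Limitations.** Our results concern exact representation with activations of degree $k$. The lower bounds also apply when the error can be made arbitrarily small, since matrix rank cannot increase in a limit. We make no claim for a fixed positive error. The constructions use interpolation and may have large weights, and we do not show that gradient descent finds them.

**From the worst case to every irrep.** For irreps that are not rich, including those of most dihedral and symmetric groups, we locate the aligned growth rate only within $[n,n+1]$. The exact rates in case 3 of Theorem 5.2 also remain open.

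**From groups to automata.** Identity (2) does not use invertibility. It therefore expresses the transition matrix of a word in any $n$-state weighted automaton through $O(kn(n+1)^k)$ powers. It would be interesting to know which automata attain this rate.

## A. Proof of the Reduction (Section 3)

We use two standard facts throughout. The entries of the irreps form an orthogonal basis of $\mathbb C^G$. The $r$-th powers of linear forms span the homogeneous polynomials of degree $r$.

**Proof of Lemma 3.2.** If $u[h]=\operatorname{Re}\operatorname{Tr}(\tau(h)s)$ for an irrep $\tau$, the substitution $h\mapsto g^{-1}h$ gives
$$\langle u,x_g\rangle=\operatorname{Re}\operatorname{Tr}\big(\tau(g)\,s^\dagger\widehat x[\tau]\big).$$
As $s$ varies, this function of $g$ ranges over all of $\mathcal R_\tau$ if $\tau\in\Lambda$, and it is zero otherwise. The spaces $\mathcal R_\tau$ span $\mathbb R^G$. Hence the possible pre-activations are exactly the real parts of linear forms over $\Lambda$. For $\rho$-aligned neurons, they are the real parts of forms over $\{\rho,\bar\rho\}$. These real parts are themselves forms over the same sets, which are closed under conjugation.

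*Part 1.* Let $\omega=e^{2\pi i/(2k+1)}$. For every complex number $L$,
$$L^k=\frac{2^k}{2k+1}\sum_{l=0}^{2k}\omega^{-kl}\,\sigma\big(\operatorname{Re}(\omega^lL)\big).$$
Indeed, a monomial $L^a\bar L^b$ with $a+b\le k$ survives the sum only if $a-b\equiv k\pmod{2k+1}$, which forces $(a,b)=(k,0)$.

Thus $\rho(g_1\cdots g_k)$ is a sum of $(2k+1)R$ real neuron activations, each multiplied by a constant matrix. The real-linear map
$$A\mapsto\Big(h\mapsto\tfrac{C_\rho n_\rho}{|G|}\operatorname{Re}\operatorname{Tr}\big(A\rho(h)\widehat x[\rho]\big)\Big)$$
sends $\rho(g)$ to $x^\rho_g$ and takes values in $\mathcal R_\rho$. Applying it to the constant matrices gives the output weights.

*Part 2.* The linear map $y\mapsto\widehat x[\rho]^{-1}\widehat y[\rho]$ sends both $x_g$ and $x^\rho_g$ to $\rho(g)$. Apply it to the output of the network. ∎

## B. Proofs of Optimal Width per Irrep (Section 4)

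### B.1 Constructing Solutions

**Proof of Theorem 4.1.** For nonnegative integers $\mathbf d=(d_1,\dots,d_k)$ with sum $k$, put
$$T_{\mathbf d}=\sum_{\mathbf a}c_{a_1}\cdots c_{a_k}\;e_{a_0}z_{a_k}^\top\prod_{j=1}^k\big(z_{a_{j-1}}^\top X_jy_{a_j}\big)^{d_j},$$
where $0^0=1$. By the multinomial theorem, the sum over $\mathbf a$ in (2) equals
$$\sum_{\mathbf d}\frac{k!}{d_1!\cdots d_k!}\;t^{\sum_j jd_j}\;T_{\mathbf d}.\tag{3}$$

The relations (1) have three consequences.

- If $d_k=0$, the index $a_k$ occurs only in $c_{a_k}z_{a_k}^\top$. Summing over it gives $T_{\mathbf d}=0$.
- If $d_j=0$ with $j<k$, the index $a_j$ occurs only in $c_{a_j}(z_{a_j}^\top X_{j+1}y_{a_{j+1}})^{d_{j+1}}$. Summing over it gives $T_{\mathbf d}=0$ when $d_{j+1}\in\{0,1\}$.
- For the all-ones vector,
$$T_{(1,\dots,1)}=\Big(\sum_{a=1}^ne_az_a^\top\Big)\prod_{j=1}^k\Big(X_j\sum_{a=0}^nc_ay_az_a^\top\Big)=X_1\cdots X_k.$$

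Suppose $T_{\mathbf d}\ne0$. Then every zero in $\mathbf d$ is followed by an entry that is at least $2$. Pair each zero with its successor. The pairs are disjoint, each has sum at least $2$, and each unpaired entry is at least $1$. Since the total is $k$, every pair equals $(0,2)$ and every unpaired entry equals $1$.

If there are $r$ pairs, then $\sum_j jd_j=k(k+1)/2+r$, and $0\le r<R$. Only the all-ones vector has $r=0$. Hence (3) equals $k!\,t^{k(k+1)/2}P(t)$ for a matrix polynomial $P$ of degree less than $R$ with $P(0)=X_1\cdots X_k$. The $R$-th finite difference of $P$ vanishes, so
$$P(0)=\sum_{t=1}^R(-1)^{t-1}\binom RtP(t).$$
This is (2).

Now set $X_j=\rho(g_j)$. The identity has $Rn(n+1)^k$ terms, and its linear forms are over $\{\rho,\bar\rho\}$. Lemma 3.2 gives the bound on $N_k(\rho)$. ∎

### B.2 Lower Bounds

**Proof of Lemma 4.2.** View a function on $G^k$ as a matrix, with rows indexed by the inputs at odd positions and columns by those at even positions. Expanding $\sigma(L_{\rm odd}+L_{\rm even})$ in powers of $L_{\rm odd}$ shows that it has rank at most $k+1$. On the other hand, with $q_0=q_k=1$,
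$$\rho(g_1\cdots g_k)_{11}=\sum_{q_1,\dots,q_{k-1}}\ \prod_{j\text{ odd}}\rho_{q_{j-1}q_j}(g_j)\prod_{j\text{ even}}\rho_{q_{j-1}q_j}(g_j).$$
Every summation index occurs in both products. Each of the two families of products is therefore linearly independent, and the rank is $n^{k-1}$. Apply Lemma 3.2. ∎

The next lemma replaces partial derivatives on a finite group. We identify functions on $G^k$ with $(\mathbb C^G)^{\otimes k}$.

**Lemma B.1.** *Let $\Delta_0,\Delta_1,\Delta_2$ be linear maps defined on $\mathbb C^G$. Suppose that $\Delta_1$ vanishes on constants, and that $\Delta_2$ vanishes on constants and on $V_{\Lambda'}$. For $\mathbf d\in\{0,1,2\}^k$ with sum $k$, put $\Delta_{\mathbf d}=\bigotimes_j\Delta_{d_j}$. Then every form $L=\sum_jv_j(g_j)$ over $\Lambda'$ satisfies*
$$\Delta_{\mathbf d}\,\sigma(L)=k!\bigotimes_{j=1}^k\Delta_{d_j}\big(v_j^{d_j}/d_j!\big).$$

*Proof.* Expand $\sigma(L)$ into terms $\bigotimes_jv_j^{r_j}$ with $\sum_jr_j\le k$. Such a term is annihilated unless $r_j\ge d_j$ for all $j$, which forces $\mathbf r=\mathbf d$. That term has coefficient $k!/\prod_jd_j!$. ∎

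**Proof of Theorem 4.4.** Let $W=V_{\{\rho\}}$. Choose $\gamma\in G$ with $\rho(\gamma)=\zeta I$, where $\zeta$ has order at least $5$. Then $\rho\not\cong\bar\rho$, and each $v\in V_{\{\rho,\bar\rho\}}$ is uniquely $\alpha+\bar\beta$ with $\alpha,\beta\in W$.

*Step 1: the maps.* Let $\Delta_0$ be the mean and $\Delta_1$ the orthogonal projection onto $W$.

Translation by $\gamma$ is a diagonalizable operator on $\mathbb C^G$. Let $\Pi$ be its spectral projection for the eigenvalue $\zeta^2$. The functions $1,\alpha,\bar\beta,\alpha\bar\beta,\bar\beta^2$ have eigenvalues $1,\zeta,\zeta^{-1},1,\zeta^{-2}$, none of which equals $\zeta^2$. Hence $\Pi1=\Pi v=0$ and $\Pi(v^2)=\alpha^2$.

Since no nonzero quadratic form vanishes on $\rho(G)$, multiplication $\operatorname{Sym}^2W\to\mathbb C^G$ is injective. Let $\iota:\mathbb C^G\to\operatorname{Sym}^2W\subseteq W\otimes W$ be a left inverse, and put $\Delta_2=2\iota\Pi$. Then $\Delta_2(v^2/2)=\alpha\otimes\alpha$. By Lemma B.1,
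$$\Delta_{\mathbf d}\,\sigma(L)=k!\bigotimes_j\alpha_j^{\otimes d_j}.\tag{4}$$

*Step 2: one neuron has rank one.* Let $F:G^k\to\mathbb C^{n\times n}$ and $0\le s\le k$. Define a block matrix $K_s(F)$ whose blocks are indexed by $S,T\subseteq\{1,\dots,k\}$ with $|S|=s$ and $|T|=k-s$. Its $(S,T)$ block is
$$\Delta_{\mathbf 1_S+\mathbf 1_T}F\ \in\ W^{\otimes S}\otimes\big(W^{\otimes T}\otimes\mathbb C^{n\times n}\big),$$
with the first factor indexing rows. For $F=A\sigma(L)$, equation (4) shows that this block is
$$k!\Big(\bigotimes_{j\in S}\alpha_j\Big)\otimes\Big(\bigotimes_{j\in T}\alpha_j\otimes A\Big).$$
The whole matrix $K_s(A\sigma(L))$ therefore has rank at most one.

*Step 3: the target has large rank.* Take $F=\rho(g_1)\cdots\rho(g_k)$. If some position lies outside $S\cup T$, the block vanishes because $\rho$ has mean zero. Only the blocks with $T=S^c$ remain, and their ranks add. Each is a flattening of the tensor
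$$\sum_{q_0,\dots,q_k}\rho_{q_0q_1}\otimes\cdots\otimes\rho_{q_{k-1}q_k}\otimes e_{q_0}e_{q_k}^\top.$$

Arrange the $k$ inputs and the output on a cycle of length $k+1$. This tensor is a product of identity matrices, one for each edge. Its flattening has rank $n^r$, where $r$ is the number of edges with exactly one end in $S$. As $S$ ranges over sets of inputs, its boundary ranges exactly once over all edge sets of even size. Thus
$$\sum_{s=0}^k\operatorname{rank}K_s(F)=\sum_{r\text{ even}}\binom{k+1}rn^r=\frac{(1+n)^{k+1}+(1-n)^{k+1}}2.$$
This is at least $(n+1)^k$, since each subset of the first $k$ edges has one completion to an even set. By Lemma 3.2 and Step 2, it is at most $(k+1)N_k(\rho)$. It is also at most $(k+1)H_k$ when $\Lambda=\{\rho,\bar\rho\}$.

*Step 4: rich irreps exist.* Every character of order at least $5$ is rich. For $n\ge2$, suppose that $\operatorname{Sym}^2\rho$ and $\bigwedge^2\rho$ are irreducible. They have different dimensions, so the products of two entries of $\rho$ span a space of dimension
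$$\binom{n+1}2^2+\binom n2^2=\binom{n^2+1}2.$$
This is the dimension of the space of quadratic forms on $\mathbb C^{n\times n}$. Hence no nonzero form vanishes on $\rho(G)$.

The two squares are irreducible exactly when $\rho(G)$ is a unitary $2$-design, or equivalently when $|G|^{-1}\sum_g|\operatorname{Tr}\rho(g)|^4=2$. In that case $\rho$ is itself irreducible (Gross et al., 2007, Theorem 6). In every prime-power dimension, the Clifford group is finite modulo scalars and is a unitary $2$-design (DiVincenzo et al., 2002; Chau, 2005). Take its representatives of determinant one and adjoin the fifth roots of unity. This gives a finite group whose defining representation is rich. ∎

**Example.** The binary tetrahedral group $SL(2,3)\subset SU(2)$ has $2$ elements of trace $\pm2$, $16$ of trace $\pm1$, and $6$ of trace $0$. Its fourth moment is $(32+16)/24=2$. Thus $C_5\times SL(2,3)$ has a rich two-dimensional irrep, with growth rate exactly $3$.

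**Proof of Remark 4.6.** Only terms with $a_0=1$ and $a_k\in\{0,1\}$ contribute to the $(1,1)$ entry of (2). There are $2R(n+1)^{k-1}\le(k+2)(n+1)^{k-1}$ of them.

For the lower bound, differentiate once in each matrix $X_j$ with $j\in S$. As in Step 3, these derivatives span a space of dimension $n^r$, where $r$ is now the size of the boundary of $S$ in a path with $k$ vertices. Different sets $S$ give different multidegrees, so the total dimension is $2(n+1)^{k-1}$. The derivatives of one $k$-th power span at most $k+1$ dimensions. ∎

## C. Proofs of the Classification (Section 5)

We write $[t^r]$ for the coefficient of $t^r$ in a formal power series.

### C.1 Constructing Solutions from Harmonics

**Lemma C.1.** *Let $\Lambda'\subseteq\Lambda$ be closed under conjugation, and let $\phi_1,\dots,\phi_k\in V_{\Lambda'}$ take values of modulus one. Let $b\ge2$. Suppose that for each $1\le r\le b$, either all $\phi_j^r$ lie in $V_{\Lambda'}$ or all equal $1$. Then $\prod_j\phi_j(g_j)$ is a linear combination of $O(k^6)(b+1)^{\lfloor(k-1)/b\rfloor}$ $k$-th powers of linear forms over $\Lambda'$.*

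*Proof.* Abbreviate $\phi_j(g_j)$ to $\phi_j$. Split $\{2,\dots,k\}$ into blocks of size $b$ and at most one smaller block. For each block $I$, put
$$\ell_I(t)=\sum_{r=1}^{|I|}\frac{(-1)^{r-1}t^r}r\sum_{j\in I}\phi_j^r.$$
Then $e^{\ell_I(t)}\equiv\prod_{j\in I}(1+t\phi_j)\pmod{t^{|I|+1}}$, so $[t^{|I|}]e^{\ell_I(t)}=\prod_{j\in I}\phi_j$. Let the $\xi_I$ be independent uniform $(|I|+1)$-th roots of unity. We claim that
$$\phi_2\cdots\phi_k=\mathbb E_\xi\Big[\prod_I\xi_I\cdot[t^{k-1}]\exp\sum_I\ell_I(\xi_It)\Big].\tag{5}$$
The average keeps only terms in which each block $I$ contributes a degree congruent to $|I|$ modulo $|I|+1$. These degrees are at least $|I|$ and sum to $k-1$, so each equals $|I|$. This proves (5). The average has at most $k(b+1)^{\lfloor(k-1)/b\rfloor}$ terms.

Fix $\xi$. By hypothesis, the exponent in (5) is $c(t)+L(t)$, where $c$ has scalar coefficients and the coefficients of $L$ are linear forms over $\Lambda'$. Both have degree less than $k$ and no constant term. Let $E(t)$ be the truncation of $e^{c(t)}$ below degree $k$. After multiplication by $\phi_1$, the quantity to be represented is
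$$\sum_{s=0}^{k-1}\phi_1\,[t^{k-1}]\,E(t)L(t)^s/s!.\tag{6}$$

To make (6) homogeneous, write $\phi_1$ as a monomial $\mu_s$ of degree $k-s$ in the linear forms $\phi_1$, $\bar\phi_1$ and $\psi=\phi_1^2$:
$$\mu_s=\begin{cases}\phi_1(\phi_1\bar\phi_1)^{(k-s-1)/2}&k-s\text{ odd},\\[2pt] \psi\,\bar\phi_1(\phi_1\bar\phi_1)^{(k-s-2)/2}&k-s\text{ even}.\end{cases}$$
The form $\psi$ is unavailable only when all $\phi_j^2=1$. In that case $L$ is odd in $t$ and $E$ is even. The terms of (6) with $k-s$ even then vanish, and we omit them.

Now (6) is a coefficient of the polynomial $\sum_s\mu_sE(t)L(t)^s/s!$, whose degree in $t$ is less than $k^2$. By interpolation, it is a linear combination of $k^2$ values of this polynomial. Each value is homogeneous of degree $k$ in at most four linear forms, so it is a combination of $\binom{k+3}3$ $k$-th powers. Multiplying the three counts proves the lemma. ∎

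**Upper bounds in Theorem 5.2.** For each $\chi\in\Lambda$, apply Lemma C.1 with $\phi_j=\chi$ and then Lemma 3.2. Use $b=k$ when $m=\infty$, and $b=m-1$ when $2<m<\infty$. When $m=2$, use Theorem 4.1 with $n=1$. ∎

**Example: the square.** Let $\rho$ be the representation of the symmetry group of the square by signed $2\times2$ permutation matrices. Put $Q=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, so that $Q^2=I$. Write the product as
$$(\rho(g_1)Q)(Q\rho(g_2))(\rho(g_3)Q)\cdots,$$
followed by $Q$ if $k$ is odd. Every entry of each bracket is $\pm1/\sqrt2$. The product is therefore a sum of $2^{k+1}$ constant matrices times products of $\pm1$-valued functions in $V_{\{\rho\}}$. Lemma C.1 with $b=k$ and Lemma 3.2 give $N_k(\rho)=O(k^72^k)$. By Lemma 4.2, the growth rate is exactly $2$.

### C.2 A Missing Second Harmonic

We include a proof of the following classical fact.

**Lemma C.2.** *For every homogeneous polynomial $P$ of degree $m$ on $\mathbb C^G$, there are $D\ge1$ and a linear map $\Phi:\mathbb C^G\to\mathbb C^{D\times D}$ with $\Phi(y)^m=P(y)I$.*

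*Proof.* Write $P=\sum_{r=1}^s\ell_r^m$ with linear functionals $\ell_r$. Let $X,Z$ be the $m\times m$ shift and clock matrices. They satisfy $X^m=Z^m=I$ and $ZX=\omega XZ$, where $\omega$ is a primitive $m$-th root of unity. Put
$$\Gamma_r=Z^{\otimes(r-1)}\otimes X\otimes I^{\otimes(s-r)}.$$
Then $\Gamma_r^m=I$, and $\Gamma_{r'}\Gamma_r=\omega\Gamma_r\Gamma_{r'}$ for $r<r'$. The $q$-binomial theorem gives $(A+B)^m=A^m+B^m$ whenever $BA=\omega AB$. By induction on $s$, the map $\Phi=\sum_r\ell_r\Gamma_r$ has the required property. ∎

For the rest of this appendix, fix $\chi\in\Lambda$ with $\chi^m\notin\Lambda\cup\{1\}$. Let $a(y)$ be the mean of $y\in\mathbb C^G$, and put
$$y^\circ=y-a(y),\qquad\lambda(y)=a(y\bar\chi^m).$$
The functional $\lambda$ vanishes on constants and on $V_\Lambda$, while $\lambda(\chi^m)=1$. By Lemma 3.2, $\chi^{\otimes k}$ is a linear combination of $H_k$ functions $\sigma(L)$ with $L$ over $\Lambda$.

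**Lower bound for $m=2$.** Choose $\Phi$ with $\Phi(y)^2=\lambda(y^2)I$, so that $\Phi(\chi)$ is invertible. In Lemma B.1, take
$$\Delta_0y=a(y)I,\qquad\Delta_1y=\Phi(y^\circ),\qquad\Delta_2y=2\lambda(y)I.$$
For $v\in V_\Lambda$ and $d\in\{0,1,2\}$, we have $\Delta_d(v^d/d!)=\Phi(v)^d$.

Given $F:G^k\to\mathbb C$, form the block matrix whose $(S,T)$ block is the $D^k\times D^k$ matrix $\Delta_{\mathbf 1_S+\mathbf 1_T}F$. Here $|S|=\lfloor k/2\rfloor$ and $|T|=\lceil k/2\rceil$.

For $F=\sigma(L)$, this block is $k!\,M_SM_T$ with $M_S=\bigotimes_j\Phi(v_j)^{\mathbf 1_S(j)}$. The whole matrix therefore has rank at most $D^k$. For $F=\chi^{\otimes k}$, only the blocks with $T=S^c$ are nonzero, and each equals the invertible matrix $\Phi(\chi)^{\otimes k}$. The rank is then $\binom k{\lfloor k/2\rfloor}D^k$, which gives the bound. ∎

### C.3 A Missing Higher Harmonic

Let $\Phi:\mathbb C^G\to\mathbb C^{D\times D}$ be linear, and let $v\in V_\Lambda$. The matrix $\Phi(e^{tv})$ has a Smith normal form over $\mathbb C[[t]]$:
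$$\Phi(e^{tv})=U(t)\operatorname{diag}(t^{\nu_1},\dots,t^{\nu_D})\,U'(t).$$
Here $U,U'$ are invertible over $\mathbb C[[t]]$, each $\nu_l$ lies in $\{0,1,\dots,\infty\}$, and $t^\infty=0$. Let $\nu(v)$ denote a uniformly random one of these $D$ exponents.

**Lemma C.3.** *Suppose that $\Phi(\chi)$ is invertible. Suppose also that for all $v_1,\dots,v_k\in V_\Lambda$, independent draws satisfy $\Pr[\sum_j\nu(v_j)\le k]\le\varepsilon$. Then $H_k\ge1/((k+1)\varepsilon)$.*

*Proof.* For $L=\sum_jv_j(g_j)$, we have $L^r=r!\,[t^r]\bigotimes_je^{tv_j}$. Hence $\Phi^{\otimes k}\sigma(L)$ is a linear combination of the first $k+1$ coefficients of $\bigotimes_j\Phi(e^{tv_j})$.

Tensoring the Smith forms writes this series as a sum of $D^k$ terms $t^\nu p(t)q(t)^\top$, where $p,q$ are vectors of power series. At most $\varepsilon D^k$ terms have $\nu\le k$, and the others do not contribute. The columns contributed by one term lie in the span of the first $k+1$ coefficients of $p(t)$. Thus
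$$\operatorname{rank}\Phi^{\otimes k}\sigma(L)\le(k+1)\varepsilon D^k.$$
The target is sent to $\Phi(\chi)^{\otimes k}$, which has rank $D^k$. ∎

**Lower bound for $2<m<\infty$.** Consider the homogeneous polynomial
$$P(y)=\sum_{r=1}^m\frac{(-1)^{r-1}}r\,a(y)^{m-r}\,\lambda\big((y^\circ)^r\big).$$
Since $a(\chi)=0$, we have $P(\chi)=(-1)^{m-1}/m\ne0$.

Let $y=e^{tv}$ with $v\in V_\Lambda$. Then $a(y)=1+O(t)$ and $y^\circ=O(t)$, and
$$\log\big(1+y^\circ/a(y)\big)=tv-\log a(y).$$
The right side is annihilated by $\lambda$. Expanding the left side to order $m$, applying $\lambda$, and multiplying by $a(y)^m$ gives
$$P(e^{tv})\equiv0\pmod{t^{m+1}}.$$

Choose $\Phi$ for $P$ by Lemma C.2. Then $\Phi(\chi)$ is invertible. The matrix $\Phi(e^{tv})$ acts on $(\mathbb C[t]/t^{m+1})^D$, a complex vector space of dimension $(m+1)D$, and its $m$-th power is zero there. Its kernel therefore has dimension at least $(m+1)D/m$. By the Smith form, this dimension equals $\sum_l\min(\nu_l,m+1)$.

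It follows that the independent variables
$$Y_j=\frac{\min(\nu(v_j),m+1)}{m+1}\in[0,1]$$
have means at least $1/m$. Put $\delta=1/(m+1)$. If $\sum_j\nu(v_j)\le k$, then $\sum_jY_j\le k/(m+1)=(1-\delta)k/m$. The multiplicative Chernoff bound shows that this event has probability at most $\exp(-\delta^2k/(2m))$. Lemma C.3 gives the claim. ∎

### C.4 Example: Cyclic Groups of Order $m^2$

Let $m$ be prime, let $G=\mathbb Z/m^2\mathbb Z$, and let $x$ be the sum of the characters of order $m^2$. For any such $\chi$, the powers $\chi^2,\dots,\chi^{m-1}$ have order $m^2$, while $\chi^m$ has order $m$. The first gap is therefore $m$.

Define an $m\times m$ matrix $\Phi(y)$ with rows and columns indexed modulo $m$. Its $(i,i)$ entry is $y[mi]$, its $(i,i+1)$ entry is $-y[mi+1]$, and its other entries are zero. Then
$$\det\Phi(y)=\prod_iy[mi]-\prod_iy[mi+1].$$
This is nonzero at $y=\chi$, because $\chi(1)^m\ne1$.

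Every character in $\Lambda$ is nontrivial on the subgroup $mG$, so every $v\in V_\Lambda$ sums to zero on each coset of $mG$. For $y=e^{tv}$, both products therefore equal $1$. The determinant vanishes, so at least one Smith exponent is infinite. Lemma C.3 applies with $\varepsilon=(1-1/m)^k$ and gives
$$H_k\ge\frac1{k+1}\Big(\frac m{m-1}\Big)^k.$$
This completes the proof of Theorem 5.2. Corollary 5.3 follows from it and Lemma 4.2. ∎
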